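# A Short Proof of Second-Order Optimality Conditions for Sparse $C^{1,1}$ Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huyen, Jiao and Tuyen recently obtained second-order necessary and sufficient optimality conditions for sparse optimization problems with $C^{1,1}$ data in terms of the limiting second-order subdifferential. We give a short, self-contained proof of their main theorem and of its sufficient counterpart. Both follow from one two-sided estimate, which comes from Cauchy's mean value theorem and a first-order penalization argument. The proofs use no generalized Taylor formula, subdifferential calculus or constraint qualification. The polyhedral and multiobjective results follow quickly. We also show that their necessary condition for mixed constraints fails as stated at points with $\|\bar x\|_0=s$, and we prove a corrected version.

**Keywords** Sparse optimization · second-order optimality conditions · limiting second-order subdifferential · Cauchy mean value theorem · sparse multiobjective optimization

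**Mathematics Subject Classification** 49J52 · 49J53 · 90C29 · 90C30 · 90C46

## 1 Introduction

Many models in statistics, signal recovery and finance require a solution with few nonzero entries. They take the form
$$\min f(x)\quad\text{s.t.}\quad x\in\Phi,\ \ \|x\|_0\le s,$$
where $\|x\|_0$ counts the nonzero entries of $x\in\mathbb R^n$. The last constraint describes a union of subspaces, so the problem is nonconvex even for linear data.

Beck and Eldar [3] studied first-order conditions when sparsity is the only constraint. Pan, Xiu and Zhou [16] computed tangent and normal cones to the sparse set. Pan, Luo and Xiu [14] and Pan, Xiu and Fan [15] allowed further constraints and derived second-order conditions for $C^2$ data.

When the gradients are only Lipschitz, the Hessian needs a substitute. Hiriart-Urruty, Strodiot and Nguyen [9] used generalized Hessian matrices. The limiting second-order subdifferential was used by Chieu, Lee and Yen [5] for unconstrained problems, and by Feng and Li [8] and An and Tuyen [1] for constrained ones. Huyen, Jiao and Tuyen [10] extended this theory to sparse problems. Their main theorem is the necessary condition [10, Theorem 3.1], and its sufficient counterpart is [10, Theorem 4.1]. They later treated constraints of the form $\|g(x)\|_0\le s$ in [11].

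The necessary conditions in [1, 10, 11] are proved by a common scheme. The increment of the Lagrangian is split into two parts. One is estimated by the mean value theorem, and the other by the generalized Taylor formula of [8, Theorem 3.1]. That formula yields second-order subgradients at intermediate points, which are brought back to the reference point by homogeneity, local boundedness and closedness of the subdifferential. The sufficiency proof in [1] avoids the splitting, but still needs the Taylor formula and the passage to the limit. The proof in [10] also uses an intersection rule for tangent cones, the formulas of [16], and separate arguments for $\|\bar x\|_0=s$ and $\|\bar x\|_0<s$.

We replace this scheme by two observations.

1. By Cauchy's mean value theorem, a second-order difference quotient of a function *equals* a first-order difference quotient of its gradient, based at the same point. Only a first-order fact about Lipschitz functions is then needed, and we prove it from the definitions.
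2. The sparse set contains the whole line joining $\bar x$ to any of its points near $\bar x$. Hence the linear term of the Lagrangian vanishes identically along nearby feasible points.

The necessary and sufficient conditions are the two sides of the resulting estimate, and each takes a few lines.

Our contribution is this shorter route; its ingredients are classical. Comparisons between second-order quotients and generalized derivatives of the gradient are familiar in $C^{1,1}$ optimization; see [7, 9, 12, 18]. Lemma 2.1 is a textbook fact, proved here by the penalization commonly used for nonsmooth mean value inequalities such as that of Zagrodny [19]. As in [1, 10], we compare the objective with the Lagrangian along tangent sequences.

Section 2 proves the basic estimate. Sections 3 and 4 give the necessary and the sufficient conditions. Section 5 treats multiobjective problems, and Section 6 concludes.

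## 2 Preliminaries

The following notions are standard; see [13, 17].

**Definition 2.1** Let $\bar x\in X\subset\mathbb R^n$.

(i) The *contingent cone* $T_X(\bar x)$ consists of all $u$ for which there are $t_k\to0^+$ and $u_k\to u$ with $\bar x+t_ku_k\in X$. The *radial cone* $\mathcal R_X(\bar x)$ consists of all $u$ with $\bar x+tu\in X$ for all small $t\ge0$.

(ii) The *regular normal cone* $\widehat N_X(\bar x)$ consists of all $w$ with $\langle w,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in X$. The *limiting normal cone* $N_X(\bar x)$ consists of all limits of vectors $w_k\in\widehat N_X(x_k)$ with $x_k\in X$ and $x_k\to\bar x$. The *Clarke normal cone* is $N^C_X(\bar x):=\operatorname{cl}\operatorname{co}N_X(\bar x)$.

**Definition 2.2** A function $\varphi$ is *of class $C^{1,1}$ around $\bar x$* if it has a Lipschitz gradient on a neighborhood of $\bar x$. Its *limiting second-order subdifferential* at $\bar x$ is then given by
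$$\partial^2\varphi(\bar x)(u):=\{z\in\mathbb R^n:(z,-u)\in N_{\operatorname{gph}\nabla\varphi}(\bar x,\nabla\varphi(\bar x))\}.$$

Put $\psi:=\langle u,\nabla\varphi(\cdot)\rangle$. It is known that $\partial^2\varphi(\bar x)(u)$ is the limiting subdifferential of $\psi$ at $\bar x$ [13, Theorem 1.90]. It is also known that the support function of this subdifferential is Clarke's directional derivative [6, 13, 17]. The next lemma is immediate from these facts. We prove it directly, so that nothing below depends on them.

**Lemma 2.1** *Let $\varphi$ be of class $C^{1,1}$ around $\bar x$, let $u,v\in\mathbb R^n$, and put $\psi:=\langle u,\nabla\varphi(\cdot)\rangle$. If $a_k\to\bar x$ and $\tau_k\to0^+$, then some $z\in\partial^2\varphi(\bar x)(u)$ satisfies*
$$\langle z,v\rangle\ge\limsup_{k\to\infty}d_k,\qquad\text{where}\quad d_k:=\frac{\psi(a_k+\tau_kv)-\psi(a_k)}{\tau_k}.$$

*Proof* Let $\ell>0$ be a Lipschitz constant of $\psi$ around $\bar x$. Pass to a subsequence along which $d_k$ tends to its upper limit. Fix a large $k$, drop the index, and let $(t,y)$ minimize
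$$\Theta(t,y):=\psi(a+tv+y)-(d-\ell^2\tau)t+\tau^{-2}\|y\|^2$$
over $0\le t\le\tau$, $\|y\|\le2\ell\tau^2$. From $\Theta(t,y)\le\Theta(t,0)$ we get $\|y\|\le\ell\tau^2$. Also $t<\tau$, because
$$\Theta(\tau,y)-\Theta(0,0)\ge\ell^2\tau^2-\ell\|y\|+\tau^{-2}\|y\|^2>0.$$

Put $x:=a+tv+y$ and $z:=-2\tau^{-2}y$, so that $\|z\|\le2\ell$. Comparing $(t,y)$ with $(t+r,y-rv)$ as $r\to0^+$ gives $\langle z,v\rangle\ge d-\ell^2\tau$. Comparing it with $(t,y+x'-x)$ for $x'$ near $x$ gives
$$\langle z,x'-x\rangle-\langle u,\nabla\varphi(x')-\nabla\varphi(x)\rangle\le\tau^{-2}\|x'-x\|^2.$$
Thus $(z,-u)\in\widehat N_{\operatorname{gph}\nabla\varphi}(x,\nabla\varphi(x))$. As $k\to\infty$, the points $x$ tend to $\bar x$, and any cluster point of the vectors $z$ has the required properties. ∎

All our optimality conditions come from the following estimate.

**Theorem 2.1** *Let $\varphi$ be of class $C^{1,1}$ around $\bar x$, let $t_k\to0^+$ and $u_k\to u$, and put*
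$$q_k:=\frac{\varphi(\bar x+t_ku_k)-\varphi(\bar x)-t_k\langle\nabla\varphi(\bar x),u_k\rangle}{t_k^2/2}.$$
*Then there are $z^-,z^+\in\partial^2\varphi(\bar x)(u)$ such that*
$$\langle z^-,u\rangle\le\liminf_{k\to\infty}q_k\le\limsup_{k\to\infty}q_k\le\langle z^+,u\rangle.$$

*Proof* View the numerator and denominator of $q_k$ as functions of $t_k$; both vanish at $0$. For large $k$, Cauchy's mean value theorem gives $\tau_k\in(0,t_k)$ with
$$q_k=\frac{\langle\nabla\varphi(\bar x+\tau_ku_k)-\nabla\varphi(\bar x),u_k\rangle}{\tau_k}.$$
Replacing $u_k$ by $u$ in both places changes this quotient by at most $\ell(\|u_k\|+\|u\|)\|u_k-u\|\to0$, where $\ell$ is a local Lipschitz constant of $\nabla\varphi$. Hence, with $\psi:=\langle u,\nabla\varphi(\cdot)\rangle$,
$$q_k=\frac{\psi(\bar x+\tau_ku)-\psi(\bar x)}{\tau_k}+o(1).$$
Lemma 2.1 gives $z^+$ when $(a_k,v)=(\bar x,u)$, and $z^-$ when $(a_k,v)=(\bar x+\tau_ku,-u)$. ∎

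## 3 Second-Order Necessary Optimality Conditions

We study the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\Omega:=\Phi\cap\mathcal S.\tag{SP}$$
Here $\Phi:=\phi^{-1}(D)$ with $\phi\colon\mathbb R^n\to\mathbb R^m$ and $D\subset\mathbb R^m$ closed and convex, and $\mathcal S:=\{x:\|x\|_0\le s\}$ for an integer $0<s<n$. We fix $\bar x\in\Omega$ and assume that $f$ and $\phi$ are of class $C^{1,1}$ around $\bar x$. Write
$$\Gamma(x):=\{i:x_i\ne0\},\qquad\bar J:=\Gamma(\bar x),\qquad\mathbb R^n_J:=\{x:\Gamma(x)\subset J\}.$$

**Definition 3.1** With the Lagrangian $L(x,\lambda):=f(x)+\langle\lambda,\phi(x)\rangle$, the multiplier sets are
$$\begin{aligned}\Lambda^S(\bar x)&:=\{\lambda\in N_D(\phi(\bar x)):-\nabla_xL(\bar x,\lambda)\in\widehat N_{\mathcal S}(\bar x)\},\\ \Lambda^C(\bar x)&:=\{\lambda\in N_D(\phi(\bar x)):-\nabla_xL(\bar x,\lambda)\in N^C_{\mathcal S}(\bar x)\}.\end{aligned}$$

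The definition printed in [10] also requires $\lambda\in\mathbb R^m_+$. Omitting this only enlarges the sets. The notation $\partial^2L(\bar x,\lambda)$ always refers to the variable $x$.

**Definition 3.2** Consider the growth condition
$$f(x)\ge f(\bar x)+\tfrac c2\|x-\bar x\|^2\quad\text{for all }x\in\Omega\text{ near }\bar x.\tag{1}$$
The point $\bar x$ is a *local optimal solution* if (1) holds with $c=0$. It is an *isolated local solution of order 2* [2] if (1) holds with some $c>0$.

We need only the following facts about $\mathcal S$. They can also be read off from the formulas in [16].

**Lemma 3.1**

*(i) If $w\in\widehat N_{\mathcal S}(\bar x)$, then $\langle w,x-\bar x\rangle=0$ for all $x\in\mathcal S$ near $\bar x$.*

*(ii) If $\|\bar x\|_0=s$, then $\Lambda^C(\bar x)=\Lambda^S(\bar x)$.*

*Proof* Every $x\in\mathcal S$ near $\bar x$ has $\Gamma(x)\supset\bar J$. Thus $\bar x+t(x-\bar x)\in\mathbb R^n_{\Gamma(x)}\subset\mathcal S$ for all real $t$, and letting $t\to0^\pm$ in the definition of $\widehat N_{\mathcal S}(\bar x)$ gives (i). If $|\bar J|=s$, the same inclusion forces $\Gamma(x)=\bar J$. Then $\mathcal S$ agrees near $\bar x$ with the subspace $\mathbb R^n_{\bar J}$, whose normal cones all coincide. ∎

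Let $\bar\lambda\in\Lambda^S(\bar x)$ and $x_k=\bar x+t_ku_k\in\mathcal S$, with $t_k\to0^+$ and $u_k\to u$. By Lemma 3.1(i), $\langle\nabla_xL(\bar x,\bar\lambda),u_k\rangle=0$ for large $k$. So Theorem 2.1 provides $z^\pm\in\partial^2L(\bar x,\bar\lambda)(u)$ with
$$\langle z^-,u\rangle\le\liminf_{k\to\infty}\frac{L(x_k,\bar\lambda)-L(\bar x,\bar\lambda)}{t_k^2/2}\le\langle z^+,u\rangle.\tag{2}$$

### 3.1 Sparse Optimization with Equality Constraints

The argument for equality constraints works for any $D$ on the set
$$\bar\Omega:=\{x\in\Omega:\langle\bar\lambda,\phi(x)-\phi(\bar x)\rangle=0\},$$
so we state it in that form. When $D=\{0\}$, we have $\bar\Omega=\Omega$.

**Theorem 3.1** *Let $\bar\lambda\in\Lambda^S(\bar x)$, and let (1) hold with $c\ge0$. Then for every $u\in T_{\bar\Omega}(\bar x)$ there is $z\in\partial^2L(\bar x,\bar\lambda)(u)$ with $\langle z,u\rangle\ge c\|u\|^2$.*

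*Proof* Take $x_k=\bar x+t_ku_k\in\bar\Omega$ with $t_k\to0^+$ and $u_k\to u$. For large $k$,
$$L(x_k,\bar\lambda)-L(\bar x,\bar\lambda)=f(x_k)-f(\bar x)\ge\tfrac c2t_k^2\|u_k\|^2.$$
By (2), $\langle z^+,u\rangle\ge c\|u\|^2$. ∎

This gives the three parts of [10, Theorem 3.1], under fewer hypotheses.

**Corollary 3.1** *Let $D=\{0\}$, let $\bar x$ be a local optimal solution of (SP), and let $u\in T_\Omega(\bar x)$.*

*(i) If $\|\bar x\|_0=s$ and $\bar\lambda\in\Lambda^C(\bar x)$, then $\langle z,u\rangle\ge0$ for some $z\in\partial^2L(\bar x,\bar\lambda)(u)$.*

*(ii) If $\bar\lambda\in\Lambda^S(\bar x)$, then $\langle z,u\rangle\ge0$ for some $z\in\partial^2L(\bar x,\bar\lambda)(u)$.*

*(iii) If $\bar x$ is an isolated local solution of order 2, $\bar\lambda\in\Lambda^S(\bar x)$ and $u\ne0$, then $\langle z,u\rangle>0$ for some $z\in\partial^2L(\bar x,\bar\lambda)(u)$.*

*Proof* Parts (ii) and (iii) are Theorem 3.1 with $c=0$ and $c>0$. Part (i) follows from (ii) and Lemma 3.1(ii). ∎

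**Remark 3.1** The statement in [10] also assumes $\bar x\ne0$ and the restricted, or restricted strict, Robinson constraint qualification. For $D=\{0\}$, both qualifications say that $\nabla\phi(\bar x)\mathbb R^n_{\bar J}=\mathbb R^m$.

This condition is needed only to produce a multiplier, which it does as follows. For each $J\supset\bar J$ with $|J|=s$, the classical Lagrange rule on $\mathbb R^n_J$ gives $\lambda$ with $\nabla_xL(\bar x,\lambda)\perp\mathbb R^n_J$. Orthogonality to $\mathbb R^n_{\bar J}$ already determines $\lambda$, so it does not depend on $J$. These subspaces lie in $\mathcal S$ and cover it near $\bar x$. Hence $\Lambda^S(\bar x)=\{\lambda\}$.

### 3.2 Sparse Optimization with Polyhedral Constraints

In this subsection and the next we use the implication
$$u\in T_{\mathcal S}(\bar x)\ \Longrightarrow\ |\bar J\cup\Gamma(u)|\le s.\tag{3}$$
It holds because $\Gamma(\bar x+t_ku_k)\supset\bar J\cup\Gamma(u)$ for large $k$ whenever $t_k\to0^+$ and $u_k\to u$.

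The next result contains [10, Proposition 3.1 and Theorems 3.2, 3.3]. It requires no smoothness of $\phi$.

**Proposition 3.1** *Let $\bar x$ be a local optimal solution of (SP), and let $\langle\nabla f(\bar x),u\rangle=0$. Assume that $u\in\mathcal R_\Phi(\bar x)\cap T_{\mathcal S}(\bar x)$, or that $\Phi$ is a convex polyhedron and $u\in T_\Omega(\bar x)$. Then $\langle z,u\rangle\ge0$ for some $z\in\partial^2f(\bar x)(u)$. If $\phi$ is affine, $\partial^2f(\bar x)$ may be replaced by $\partial^2L(\bar x,\lambda)$ for any $\lambda$.*

*Proof* For a convex polyhedron, $T_\Phi(\bar x)=\mathcal R_\Phi(\bar x)$, so the second case is contained in the first. In the first case, (3) gives $\bar x+tu\in\Omega$ for small $t\ge0$. Apply Theorem 2.1 to $f$ with $u_k=u$; then $q_k\ge0$ for large $k$, and we take $z=z^+$. If $\phi$ is affine, the graphs of $\nabla f$ and $\nabla_xL(\cdot,\lambda)$ are translates of each other, which gives the last claim. ∎

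### 3.3 Sparse Optimization with Mixed Constraints

Now let $\phi=(g,h)$ and $D=\mathbb R^p_-\times\{0_{\mathbb R^q}\}$, and write multipliers as pairs $(\lambda,\mu)$. Put $I(\bar x):=\{i:g_i(\bar x)=0\}$. For $(\bar\lambda,\bar\mu)\in\Lambda^S(\bar x)$, let
$$\bar\Phi:=\{x\in\Phi:g_i(x)=0\text{ whenever }\bar\lambda_i>0\}.$$
Then $\bar\Omega=\bar\Phi\cap\mathcal S$. Theorem 3.1 therefore applies to every $u\in T_{\bar\Phi\cap\mathcal S}(\bar x)$, with no constraint qualification.

The conclusion of [10, Theorem 3.4] concerns the possibly larger cone $T_{\bar\Phi}(\bar x)\cap T_{\mathcal S}(\bar x)$. Its hypothesis, called R-LICQ there, depends on $\|\bar x\|_0$. For $\|\bar x\|_0<s$, it requires that
$$(\nabla g_i(\bar x))_{\bar J},\ i\in I(\bar x),\quad(\nabla h_j(\bar x))_{\bar J},\ j=1,\dots,q,\quad\text{are linearly independent},\tag{4}$$
where the subscript selects the coordinates in $\bar J$. For $\|\bar x\|_0=s$, it requires only independence of the full gradients. That is not enough.

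**Example 3.1** Take $n=2$, $s=1$, no inequality constraints, and
$$f(x)=-(x_1-1)^2,\qquad h(x)=x_2-(x_1-1)^4,\qquad\bar x=(1,0).$$
Then $\Omega=\{(1,0),(0,1)\}$, so $\bar x$ is an isolated local solution of order 2. We have $\|\bar x\|_0=s$ and $\nabla h(\bar x)=(0,1)\ne0$, so the R-LICQ of [10] holds. Every $\mu\in\mathbb R$ lies in $\Lambda^S(\bar x)$, and $u=(1,0)$ lies in $T_\Phi(\bar x)\cap T_{\mathcal S}(\bar x)$. Since $L$ is smooth,
$$\partial^2L(\bar x,\mu)(u)=\{\nabla^2_{xx}L(\bar x,\mu)u\}=\{(-2,0)\}.$$
Thus both parts of [10, Theorem 3.4] fail for every multiplier. The step that breaks down is the intersection rule, since here $T_{\Phi\cap\mathcal S}(\bar x)=\{0\}$.

The remedy is to assume (4) in both cases. This is the CC-LICQ of Červinka, Kanzow and Schwartz [4]. For $\|\bar x\|_0<s$, the following theorem contains [10, Theorem 3.4] unchanged.

**Theorem 3.2** *Assume (4), let $(\bar\lambda,\bar\mu)\in\Lambda^S(\bar x)$, and let (1) hold with $c\ge0$. Then for every $u\in T_{\bar\Phi}(\bar x)\cap T_{\mathcal S}(\bar x)$ there is $z\in\partial^2L(\bar x,\bar\lambda,\bar\mu)(u)$ with $\langle z,u\rangle\ge c\|u\|^2$.*

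*Proof* We use the classical implicit function argument. Let $G:=((g_i)_{i\in I(\bar x)},h)$ and $A:=\nabla G(\bar x)$. By (4), $A$ has a linear right inverse $B$ with values in $\mathbb R^n_{\bar J}$. The equation
$$G(\bar x+tu+By)=tAu$$
therefore has a $C^1$ solution $y(t)$ near $t=0$ with $y(0)=0$. Differentiating at $0$ gives $y'(0)=0$.

Put $x(t):=\bar x+tu+By(t)$. By (3), $x(t)\in\mathcal S$. Since $u\in T_{\bar\Phi}(\bar x)$, all entries of $Au$ are nonpositive, and those belonging to $h$ or to a $g_i$ with $\bar\lambda_i>0$ are zero. Inactive constraints stay inactive, so $x(t)\in\bar\Phi$ for small $t\ge0$. Hence $u=x'(0)\in T_{\bar\Omega}(\bar x)$, and Theorem 3.1 applies. ∎

## 4 Second-Order Sufficient Optimality Conditions

We return to a general closed convex set $D$ and use the left side of (2).

**Theorem 4.1** *Let $\bar\lambda\in\Lambda^S(\bar x)$. Suppose that $\langle z,u\rangle>0$ whenever*
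$$0\ne u\in T_\Omega(\bar x),\qquad\langle\nabla f(\bar x),u\rangle=0,\qquad z\in\partial^2L(\bar x,\bar\lambda)(u).$$
*Then $\bar x$ is an isolated local solution of order 2 of (SP).*

*Proof* Otherwise there are $x_k=\bar x+t_ku_k\in\Omega$ with $t_k\to0^+$, $\|u_k\|=1$ and $f(x_k)-f(\bar x)<t_k^2/k$. We may assume that $u_k\to u$, so $0\ne u\in T_\Omega(\bar x)$. Since $\bar\lambda\in N_D(\phi(\bar x))$, we have $\langle\bar\lambda,\phi(x_k)-\phi(\bar x)\rangle\le0$. Hence (2) gives
$$\langle z^-,u\rangle\le\liminf_{k\to\infty}\frac{f(x_k)-f(\bar x)}{t_k^2/2}\le\limsup_{k\to\infty}\frac{f(x_k)-f(\bar x)}{t_k^2/2}\le0.$$
In particular $f(x_k)-f(\bar x)=O(t_k^2)$, so $\langle\nabla f(\bar x),u\rangle=0$. The pair $(u,z^-)$ contradicts the hypothesis. ∎

**Remark 4.1** For mixed constraints, differentiating along a tangent sequence shows that every $u\in T_\Omega(\bar x)$ satisfies
$$\langle\nabla g_i(\bar x),u\rangle\le0,\ \ i\in I(\bar x),\qquad\langle\nabla h_j(\bar x),u\rangle=0,\ \ j=1,\dots,q.\tag{5}$$
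The critical cone $\mathcal C(\bar x)$ of [10] is defined by (5) and $\langle\nabla f(\bar x),u\rangle=0$. Thus the directions in Theorem 4.1 are exactly the nonzero elements of $T_\Omega(\bar x)\cap\mathcal C(\bar x)$, and we recover [10, Theorem 4.1].

## 5 Application to Sparse Multiobjective Optimization

Keep the mixed constraints of Section 3.3, and consider
$$\operatorname{Min}_{\mathbb R^d_+}F(x):=(f_1(x),\dots,f_d(x))\quad\text{s.t.}\quad x\in\Omega,\tag{SMP}$$
where $F$ is of class $C^{1,1}$ around $\bar x$. Let $\mathcal K(\bar x)$ be the set of all $u$ that satisfy (5) and $\max_l\langle\nabla f_l(\bar x),u\rangle=0$.

The next result is [10, Theorem 5.1]. It reduces to the scalar case.

**Theorem 5.1** *Let $\bar\alpha\in\mathbb R^d_+\setminus\{0\}$, and form $L$ and $\Lambda^S(\bar x)$ with the objective $f:=\langle\bar\alpha,F\rangle$. Let $(\bar\lambda,\bar\mu)\in\Lambda^S(\bar x)$. Suppose that $\langle z,u\rangle>0$ for all nonzero $u\in T_\Omega(\bar x)\cap\mathcal K(\bar x)$ and all $z\in\partial^2L(\bar x,\bar\lambda,\bar\mu)(u)$. Then $\bar x$ is an isolated local efficient solution of order 2: for some $\beta>0$,*
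$$\max_l\,[f_l(x)-f_l(\bar x)]\ge\beta\|x-\bar x\|^2\quad\text{for all }x\in\Omega\text{ near }\bar x.$$

*Proof* Add the constraints
$$f_l(x)-f_l(\bar x)-\|x-\bar x\|^2\le0,\qquad l=1,\dots,d,$$
with zero multipliers, and call the new feasible set $\Omega'$. The Lagrangian is unchanged. Every $u\in T_{\Omega'}(\bar x)$ satisfies (5) and $\langle\nabla f_l(\bar x),u\rangle\le0$ for all $l$. If also $\langle\nabla f(\bar x),u\rangle=0$, then $u\in T_\Omega(\bar x)\cap\mathcal K(\bar x)$.

By Theorem 4.1, condition (1) holds on $\Omega'$ with some $c>0$. This gives the claim on $\Omega'$ with $\beta=c/(2\sum_l\bar\alpha_l)$. On $\Omega\setminus\Omega'$ it holds with $\beta=1$ by construction. Take the smaller constant. ∎

## 6 Conclusions

The main necessary condition of [10] and its sufficient counterpart are the two sides of inequality (2). That inequality rests on Cauchy's mean value theorem, one penalization argument, and the fact that the sparse set is locally a union of lines through the reference point. Constraint qualifications enter only to produce multipliers or to identify a tangent cone. For the second purpose, Example 3.1 shows that independence of the full constraint gradients does not suffice, even when $\|\bar x\|_0=s$.

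Theorem 2.1 does not involve sparsity. It can therefore also replace the splitting and the Taylor formula in the proofs of [1, Theorem 3.5] and [11, Theorem 6].
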